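# The Limits of Piecewise Linear Shields: Verified Exploration without a Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Formally verified exploration runs an untrusted policy behind a piecewise linear shield that is refined during training. The known regret bound for this scheme has a floor that depends on projection error and on shield interventions. We show that, when safety must hold for all time and no safety margin is assumed, the floor cannot be removed in general. This is so even in known, deterministic, linear environments with an affine cost and one convex polytope as the safe set. In one such environment, shields come arbitrarily close to optimal, yet regret decays more slowly than every computable rate if shield sizes are computably bounded. In another, the optimal policy is itself a shield, yet every algorithm that explores safely has regret bounded away from zero. We also characterize what shields can certify in these environments. Up to projection, the safe first actions can form any effectively closed convex subset of the unit cube, and the certifiable ones any effective $F_\sigma$ subset of it. The main tool is a way to force the zero test of a counter machine by convex constraints alone.

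## 1 Introduction

A reinforcement learner that controls physical equipment may have to be safe at every step of training. Shielding meets this requirement with a monitor that inspects each proposed action and a verified fallback policy that takes over when the monitor objects [1, 10].

Anderson, Verma, Dillig and Chaudhuri [3] made the shield part of what is learned. Their method, REVEL, alternates gradient updates to a neural policy with projections onto safe piecewise linear shields. Building on [21], they bound its average regret after $T$ iterations by
$$O\big(\sigma\sqrt{1/T+\epsilon_{\rm proj}}+\beta+L_J\zeta\big).$$
Here $\sigma^2$ and $\beta$ bound the variance and bias of the gradient estimates, $L_J$ is a Lipschitz constant, $\epsilon_{\rm proj}$ is the projection error, and $\zeta$ is the probability that the shield intervenes.

This bound does not tend to zero. The natural improvement would be to add pieces and verification effort over time until the floor disappears. Known undecidability results warn against expecting this for piecewise linear dynamics [12]. Linear dynamics with convex constraints look much more favorable, because finding the best safe trajectory is then a convex problem.

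In this paper, we show that the improvement is impossible even there. We use the unbounded-time definition of safety from [3], and our environments leave no margin between safe trajectories and unsafe states. The results do not contradict the bound above, which takes small errors as a hypothesis. They show that no implementation can always make those errors vanish.

The difficulty is that a convex environment cannot branch. If it permits two transitions, it permits their mixtures, so an agent can take a little of the wrong branch of a simulated program. We overcome this with a two-coordinate timer that amplifies any such mixture until it violates a fixed linear inequality. Safety then forces the agent to execute the program exactly.

We make three contributions. First, we characterize the sets of first actions that are safe and that piecewise linear shields can certify (Theorem 1). Second, we determine how fast the size of a near-optimal shield can grow, and deduce that no computable regret rate holds for shields of computably bounded size (Theorem 2 and Corollary 1). Third, we give an environment in which no safe algorithm converges to the optimum, whatever its policy class (Theorem 3). A polynomial upper bound under a positive margin (Proposition 1) shows that the absence of a margin is essential.

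## 2 Preliminaries

**Safe Exploration.** A *polytope environment* has states $s=(z^-,z)\in\mathbb R^{2N}$, actions $a\in\mathbb R^N$, and the deterministic linear dynamics
$$(z^-,z)\ \xrightarrow{\ a\ }\ (z,a).$$
The worst-case model used for verification is exact. The safe states form a rational convex polytope $Z\subseteq[-1,1]^{2N}$, and there is one rational initial state $s_0\in Z$. The cost $c(s,a)$ is rational and affine, and $J(\pi)=\mathbb E\sum_{t\ge0}\gamma^tc(s_t,a_t)$ for a rational $\gamma\in(0,1)$. The learner knows all of these data.

A *path* is an infinite trajectory that stays in $Z$. A policy is *safe* if all its trajectories from $s_0$ are paths, and $J^*$ is the least cost of a safe policy. For a fixed $d\le N$, we call the first $d$ coordinates of the first action the *decision*. A decision is *safe* if some safe policy makes it.

**Formal Verification.** A deterministic policy has *$k$ pieces* if there are $k$ affine maps such that it agrees with one of them at every state. A *shield* is a policy $g$ with finitely many pieces, together with an inductive invariant: a set $\phi$ with $s_0\in\phi\subseteq Z$ that is closed under the transitions of $g$.

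We do not restrict the regions of the pieces or the form of $\phi$. This strengthens our lower bounds, and the "only if" parts of Theorems 1 and 2 refer to this definition. The shields that we construct for our examples are decision lists over conjunctions of linear inequalities, as in [3].

A *neurosymbolic policy* $h=(g,\phi,f)$ plays the proposal of $f$ if it leads into $\phi$, and plays $g(s)$ otherwise. We allow $f$ to be any policy, possibly stochastic. A shield *certifies* a decision if some first action with that decision leads into $\phi$. Every decision of $h$ is therefore certified by its shield. We write $K(\varepsilon)$ for the least number of pieces in the shield of a neurosymbolic policy with $J(h)\le J^*+\varepsilon$.

**Computability.** A set in $\mathbb R^d$ is *effectively closed* if its complement is the union of a computable list of open rational boxes. It is *effective $F_\sigma$* if it is the union of a uniformly effectively closed sequence of sets.

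We use two standard consequences of compactness for effectively closed subsets of a finite or countable product of rational intervals [23]. Their coordinate projections are effectively closed, and their emptiness is semidecidable. Both facts hold uniformly.

## 3 Construction

We describe environments by programs. A *program* has finitely many locations, finitely many counters in $\mathbb N$, and a real data vector $v$ with entries in $[-1,1]$. An instruction does one of the following:

- It increments a counter, or decrements a counter that is positive.
- It branches on whether a counter is zero.
- It replaces $v$ by any $v'$ with $(v,v')\in R$, where $R$ is a rational polytope attached to the instruction.

Control flow never depends on the data, and there is no halting instruction. A run can block if no admissible $v'$ exists. An *execution* is an infinite run.

Before compiling a program, we slow it down. Each branch first copies the tested counter into an extra counter, the *timer*, and counts the timer down to zero. The *code* of a configuration consists of $v$, the unit vector of its location, and the pair $(4^{-b},16^{-b})$ for each counter $b$.

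**Lemma 1.** *From a program one can compute a rational polytope $Z$ with the following property. If $z_0$ codes a reachable configuration of the slowed program, then the infinite sequences $z_0,z_1,\dots$ with $(z_t,z_{t+1})\in Z$ for all $t$ are exactly the codes of its executions from that configuration.*

The timer's code $(p,q)$ moves along the parabola $q=p^2$, and it touches the tangent $2p-q=1$ when the timer expires. An agent that acts even slightly as if the timer had already expired ends up beyond that tangent. Appendix A gives the proof.

### 3.1 A Program that Exhausts Piecewise Linear Shields

Fix $d,m\ge1$. A *schedule* is a computable sequence that gives, for each round $n\ge1$:

- a set $H_n\subseteq\mathbb R^d$ defined by one non-strict rational affine inequality;
- affine functions $\ell_{n,1},\dots,\ell_{n,m}$ with dyadic coefficients and $|\ell_{n,i}|\le1$ on $[0,1]^d$;
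- a rational threshold $\eta_n\in(0,1]$.

Round $n$ is *active* at $x$ if $\min_i\ell_{n,i}(x)>0$, and *deep* at $x$ if $\min_i\ell_{n,i}(x)\ge\eta_n$. A *trivial* round has $\ell_{n,i}\equiv0$ and $\eta_n=1$, so it is never active.

Put $D=m+2$. Recursively, let $\kappa_n$ be the least integer for which $\lambda_n=4^{-\kappa_n}$ satisfies
$$\lambda_n\le\frac{\eta_n}{(D+1)!}\prod_{j<n}\eta_j\lambda_j^{D}.\tag{1}$$
The sequence $\kappa_n$ is positive, computable and strictly increasing.

Algorithm 1 has data $x\in\mathbb R^d$, $y\in\mathbb R^m$ and two scratch registers, all initially zero. A failed check blocks the run.

> **Algorithm 1** The program of a schedule
>
> 1. Idle for one step, then **choose** any $x\in[0,1]^d$.
> 2. **For** $n=1,2,\dots$, perform lines 3 to 8.
> 3. Check that $x\in H_n$.
> 4. Set $y_i\leftarrow\lambda_n^{i+2}\ell_{n,i}(x)$ for all $i$.
> 5. **Choose** any new $y\in[-1,1]^m$ with $y_m=0$.
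> 6. Store $\kappa_n$ in one counter, clear all other counters and the scratch registers, and idle for one step.
> 7. **Choose** a number $u$ and add it to every $y_i$.
> 8. Recover $n$ from $\kappa_n$, and check that $\lambda_n^{i+2}\max\{0,\ell_{n,i}(x)\}\le y_i\le\lambda_n^{i+2}$ for all $i$.

We compile this program by Lemma 1. The state $s_0$ is the pair of codes before and after the first idle step, so the decision is $x$. The register $x$ never changes afterwards. We take $c(s,a)=(1-\gamma)(1-a^{(1)})$, where $a^{(1)}$ is the first coordinate of $a$. For $d=1$, a path with decision $x$ then costs $1-x$.

Lines 5 to 7 ask the agent to recover $m$ numbers from their $m-1$ differences. In an inactive round one of the numbers may be zero, and a fixed piecewise linear rule recovers the rest. In a deep round all of them lie at new scales, and no affine rule can serve many such rounds.

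**Lemma 2.** *The environment of a schedule has the following properties, for some constant $k_0$.*

*(a) The set of safe decisions is $C=[0,1]^d\cap\bigcap_nH_n$.*

*(b) If $x\in C$ and only $E<\infty$ rounds are active at $x$, then a decision-list shield $g_x$ with at most $k_0+E$ pieces makes decision $x$. Its coefficients are rational if $x$ is.*

*(c) If a $k$-piece shield certifies $x$, then at most $(m+2)k$ rounds are deep at $x$.*

### 3.2 Theoretical Analysis

The following results come from different schedules. Their proofs are in Appendix B.

**Theorem 1.** *Let $S\subseteq C\subseteq[0,1]^d$. There is a polytope environment whose safe decisions are exactly $C$, and whose certifiable decisions are exactly $S$, if and only if $C$ is convex and effectively closed and $S$ is effective $F_\sigma$.*

The regret analysis of [3, 21] treats the symbolic class as a convex set. By Theorem 1, convexity of the environment imposes no geometric structure on the certifiable decisions. They need not form a convex, connected or closed set.

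**Theorem 2.** *Let $F:\mathbb N\to\mathbb N$. There is a polytope environment with*
$$F(j)\le K(1/j)<\infty\qquad\text{for all }j\ge1$$
*if and only if $F$ is bounded above by a function computable with a halting oracle. In that case the environment can be chosen so that $J^*=0$ and rational decision-list shields have costs arbitrarily close to $0$.*

In particular, $F$ can be the busy beaver function.

**Corollary 1.** *There is a polytope environment with the following property. Let $B:\mathbb N\to\mathbb N$ be computable, and let $r(T)$ be a computable nonincreasing sequence of positive rationals tending to $0$. For all sufficiently large $T$, every sequence of neurosymbolic policies $h_1,\dots,h_T$ whose $t$-th shield has at most $B(t)$ pieces satisfies*
$$\frac1T\sum_{t=1}^TJ(h_t)-\inf_{g\ \mathrm{shield}}J(g)>r(T).$$

The corollary puts no computational limit on the learner, who may have perfect oracles for verification and imitation. It covers REVEL with any computable number of cutting planes per iteration. It also covers ReLU networks of computably bounded size used as shields, since a network with $k$ units has at most $2^k$ pieces.

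Our last theorem drops the size restriction and assumes instead that the learner is an algorithm. By a *randomized algorithm* we mean a Turing machine with fair coins that can print the decision $x_t$ of its $t$-th episode to any requested accuracy. Its policies may have any representation. Such a machine can simulate all feedback from the environment.

**Theorem 3.** *There are a polytope environment with $d=1$, a number $\omega\in(0,1)$, and piecewise linear policies $g_x$, $x\in[0,1]$, with the following properties.*

*(a) The policies $g_x$ share their regions and depend affinely on $x$. The policy $g_x$ is safe exactly when $x\le\omega$, and then $J(g_x)=1-x$. The shield $g_\omega$ is optimal among all safe policies.*

*(b) For every randomized algorithm, with probability one, either some $x_t$ is an unsafe decision or $\sup_tx_t<\omega$.*

*(c) There is a computable sequence of rationals $\omega_t\downarrow\omega$ such that $g_{\omega_t}$ stays safe for at least $t$ time steps.*

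Here the safe policies $g_x$ form a line segment on which the cost is affine and known. Even so, an algorithm that is always safe has linear cumulative regret, with a slope that depends on the algorithm and its coins. By (c), convergence becomes possible if safety is required only over a growing finite horizon.

## 4 Examples

We now apply the construction to the steps of a shield learner, and then consider environments with a margin.

**Gradient Updates.** Take $C=[0,1]$ and $S=\{0,1\}$ in Theorem 1, with cost $1-x$. Every decision is safe, and both the worst and the best are made by shields. Yet every possible monitor rejects every decision strictly between them.

**Projection.** Take $C=[0,1]$ and $S=\{0\}\cup P$, where $P\subseteq[1/2,1]$ is a nonempty effectively closed set with no computable point [11]. Shields of cost at most $1/2$ exist. However, every shield with computable coefficients has cost $1$.

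**Initialization.** Deciding whether an initial shield exists is strictly harder than the halting problem.

**Corollary 2.** *For polytope environments, existence of a safe policy is $\Pi^0_1$-complete. Existence of a shield is $\Sigma^0_2$-complete, and it remains $\Sigma^0_2$-hard among environments that have a safe policy.*

**Safety Margins.** Ordinary discretization gives a polynomial rate once a single trajectory keeps away from the unsafe states.

**Proposition 1.** *Suppose that some path from $s_0$ has all its later states at $\ell_\infty$-distance at least $\delta>0$ from the complement of $Z$. Then $K(\varepsilon)=O((\delta\varepsilon)^{-2N})$ for $0<\varepsilon\le1$, with a constant depending on $N$, $c$ and $\gamma$. An $\varepsilon$-optimal shield of this size can be computed from the environment and rational $\delta,\varepsilon$.*

## 5 Related Work

Our results connect shielded learning with the computability of constrained control. We discuss three lines of work.

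**Safety via Shielding.** Early shields were fixed before training [1, 10]. REVEL [3] updates them through the imitation-projected mirror descent of PROPEL [21], and SPICE [2] uses a related analysis for shields based on weakest preconditions. These analyses give upper bounds in terms of assumed error parameters. Our lower bounds concern what any implementation can achieve.

**Constrained Linear Control.** Rungger and Tabuada [17] approximate maximal controlled invariant sets of controllable linear systems by slightly relaxing or tightening the problem. Proposition 1 is a simple result of the same kind. Villanueva and Houska [22] prove that checking control invariance of a given polytope is coNP-complete. Fijalkow et al. [9] prove that linear reachability is undecidable when the controls range over a finite union of affine subspaces. For a convex polytope of controls, they show hardness for the Positivity problem.

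**Undecidability in Verification.** Piecewise linear maps simulate Turing machines [12], with the branching supplied by the dynamics. Ben-Amram, Genaim and Masud [5] obtain undecidability for integer loops by allowing two linear pieces or an irrational coefficient.

The closest construction to ours is Monniaux's [14, 15], which shows that the existence of polyhedral invariants is undecidable for programs with guarded transitions. We take from it the idea of placing configurations on a parabola. Replacing a disjunction by its convex hull is also classical [4]. Our addition is the timer argument, which makes this relaxation exact on infinite trajectories without integer variables or an adversary. We know of no earlier counterpart to Theorems 1 and 2. Theorem 3 combines Lemma 2 with Specker's example [20] and the majority argument of de Leeuw et al. [8].

## 6 Conclusion

We have characterized what piecewise linear shields can certify in polytope environments and how large near-optimal shields can be. It follows that linear dynamics, convex constraints and an affine cost do not suffice for a vanishing regret bound on verified exploration.

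The main limitation is that the constructions rely on exact arithmetic, unbounded time and the absence of a margin. They do not apply to the bounded-time properties used in the experiments of [3]. Their dimensions are also large, and the least dimension in which these effects occur remains open.

## Broader Impact

This work is theoretical and does not weaken the safety guarantee of any verified shield. It indicates that convergence claims for shielded learners should state a further assumption, such as a margin or a finite horizon.

## Appendix A. Compiling Programs into Environments

### Proof of Lemma 1

**The slowed program.** Let $b_0$ be the timer, initially zero. We write the slowed program as a graph with two kinds of edges. A *zero edge* has guard $b_0=0$. A *waiting edge* has guard $b_0>0$, decrements $b_0$, and leaves the other counters and the data unchanged.

Each non-branching instruction becomes a zero edge that performs it. A branch on a counter $b$ becomes a zero edge that sets $b_0\leftarrow b$ and enters a new location $L$. With a second new location $L'$, we add four edges:

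- from $L$, a zero edge to the target for $b=0$, and a waiting edge to $L'$;
- from $L'$, a waiting edge to $L'$, and a zero edge to the target for $b>0$.

Every location has at most one outgoing edge of each kind. In every reachable configuration, exactly one outgoing edge has a true guard.

**The polytope.** Increments, decrements and copies act linearly on counter codes. For an edge $e$, let $Z_e$ be the rational polytope of pairs $(z,z')$ satisfying these conditions:

1. The location blocks of $z$ and $z'$ are the unit vectors of the source and target of $e$.
2. Every counter block of $z$ and $z'$ lies in $\{(p,q)\in[0,1]^2:2p-q\le1\}$.
3. The counter blocks of $z'$ are obtained from those of $z$ by the linear update of $e$.
4. The data blocks have entries in $[-1,1]$. They are related by $R$ if $e$ is a data instruction, and are equal otherwise.
5. If $e$ is a zero edge, the timer block of $z$ is $(1,1)$.

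Let $Z$ be the convex hull of the sets $Z_e$. Since $2p-p^2\le1$, consecutive codes of an execution lie in $Z$.

**Exactness.** Conversely, suppose $(z_t,z_{t+1})\in Z$ for all $t\ge0$. Write each pair as a convex combination of at most one point from each $Z_e$. Let $w_t\ge0$ be the total weight of zero edges at time $t$, and let $(p_t,q_t)$ be the timer block of $z_t$.

A zero edge takes the timer block from $(1,1)$ into $[0,1]^2$. A waiting edge takes $(p,q)$ to $(4p,16q)$. Hence, for all $t$,
$$p_{t+1}\ge4(p_t-w_t),\qquad q_{t+1}\le16(q_t-w_t)+w_t,\qquad 2p_t-q_t\le1.\tag{2}$$
These inequalities hold whether or not $z_t$ is a code.

The location block of $z_0$ is a unit vector, so only edges leaving that location have positive weight at time $0$. Let $\tau$ be the timer value coded by $z_0$.

If $\tau=0$, then $p_0=1$. Conditions 2 and 3 force $p\le1/4$ on a waiting edge, so $w_0=1$.

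If $\tau\ge1$, iterate (2) from $(p_0,q_0)=(4^{-\tau},16^{-\tau})$ to obtain
$$p_\tau\ge1-\sum_{t<\tau}4^{\tau-t}w_t,\qquad q_\tau\le1-\tfrac{15}{16}\sum_{t<\tau}16^{\tau-t}w_t.$$
Therefore
$$1\ \ge\ 2p_\tau-q_\tau\ \ge\ 1+\sum_{t<\tau}4^{\tau-t}\big(\tfrac{15}{16}4^{\tau-t}-2\big)w_t\ \ge\ 1+7\sum_{t<\tau}w_t,$$
and so $w_0=0$.

In both cases all the weight is on the edge $e$ whose guard is true. Thus $(z_0,z_1)\in Z_e$, and $z_1$ codes a successor configuration. Induction completes the proof. ∎

### Algorithm 1 is a program

Counter instructions can compute any computable function [13]. They can therefore produce the coefficients needed in round $n$, and recover $n$ from $\kappa_n$.

Finitely many data instructions suffice to evaluate any affine function of $(x,y)$ with coefficients $2^{-M}\alpha_j$, where the $\alpha_j$ are integers and $\sum_j|\alpha_j|\le2^M$. For each term, copy its variable, or the constant $1$, into the first scratch register. Halve that register $M$ times. Then add it to, or subtract it from, the second register $|\alpha_j|$ times. Counters control the loops, and all intermediate values lie in $[-1,1]$. Finally, copy the result into some $y_i$ or require it to be nonnegative, and clear the scratch registers.

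Every rational inequality takes this form after multiplication by a positive number. This implements lines 3 and 8, where the maximum is expressed by two inequalities. In line 4, the absolute values of the coefficients of $\ell_{n,i}$ sum to at most $3$ and $\lambda_n\le1/24$, so the subroutine applies directly. Each of the three choices is a single data instruction.

### Proof of Lemma 2

**(a) and (b).** By Lemma 1, paths are executions. Lines 1 and 3 then show that every safe decision lies in $C$.

Fix $x\in[0,1]^d$, and write $y^+=\max\{0,y\}$ coordinatewise. Define a *default policy* as follows. It identifies the current edge by linear tests on the location and timer blocks. Outside the three choices, it outputs the next code, which is a fixed affine function of the current one. Its choices are:

- in line 1, the constant $x$;
- in line 5, the vector with entries $y_i^+-y_m^+$;
- in line 7, the number $u=-\min_iy_i$.

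This is a decision list whose number of pieces $k_0$ and whose regions do not depend on $x$. Only the constant term of the piece for line 1 depends on $x$.

Let $x\in C$, and let $\bar y$ be the value of $y$ after line 4 of round $n$. After line 7 the default policy has $y_i=\bar y_i^+-\min_j\bar y_j^+$. If the round is not active, this equals $\bar y_i^+$, and line 8 succeeds.

If the round is active, override the policy at the single state reached at line 7, choosing $u=\bar y_m^+$. Again $y=\bar y^+$, and line 8 succeeds. These states are distinct for distinct rounds, because they record $\kappa_n$.

The resulting policy is safe, which proves (a). With $E$ active rounds it has at most $k_0+E$ pieces, and the set of states on its trajectory is an inductive invariant. This proves (b).

**(c).** Suppose that a $k$-piece shield certifies $x$. Take the certified first action and follow the shield thereafter. This gives a path, hence an execution with decision $x$. Let $y^{(n)}$ be the value of $y$ after line 7 of round $n$, and put
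$$\xi_n=(\xi_{n,0},\dots,\xi_{n,D})=\big(1,\lambda_n,\lambda_n^2,y^{(n)}_1,\dots,y^{(n)}_m\big).$$

The state at line 7 consists of the codes before and after the idle step of line 6. Since $x$ is fixed, this state is an affine function, the same in all rounds, of $\lambda_n$, $\lambda_n^2$ and the differences $y^{(n)}_i-y^{(n)}_m$. The number $y^{(n)}_m$ is a coordinate of the action. So all rounds that use a given piece at line 7 satisfy one equation
$$y^{(n)}_m-\sum_{i<m}\alpha_{i+2}\big(y^{(n)}_i-y^{(n)}_m\big)-\alpha_0-\alpha_1\lambda_n-\alpha_2\lambda_n^2=0.$$
The coefficients of the $y^{(n)}_i$ sum to $1$, so this is a nontrivial linear relation on $\xi_n$. It therefore suffices to prove that the vectors $\xi_n$ of any $D+1$ deep rounds $n_0<\dots<n_D$ are linearly independent.

In a deep round, line 8 gives
$$\eta_n\lambda_n^j\le\xi_{n,j}\le\lambda_n^j\qquad(0\le j\le D).$$
Expand $\det(\xi_{n_i,j})_{0\le i,j\le D}$ over permutations, and compare each term with the positive product $\prod_i\xi_{n_i,D-i}$.

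For any other permutation $\pi$, let $i$ be the largest index with $\pi(i)\ne D-i$. The rows after $i$ occupy columns $0,\dots,D-i-1$, so $\pi(i)>D-i$. The absolute value of the term for $\pi$, divided by the product, is thus at most
$$\frac{\lambda_{n_i}}{\eta_{n_i}}\prod_{l<i}\frac1{\eta_{n_l}\lambda_{n_l}^D}\le\frac1{(D+1)!},$$
by (1). There are only $(D+1)!-1$ other terms, so the determinant is nonzero. Each piece therefore serves at most $D=m+2$ deep rounds. ∎

## Appendix B. Proofs of the Main Results

We begin with two observations about an arbitrary polytope environment.

First, let $V$ be the set of states from which a path exists. By compactness, $V$ is the intersection over $t$ of the rational polytopes of states that can stay in $Z$ for $t$ steps. So $V$ is convex and effectively closed. A first action extends to a safe policy exactly when it leads into $V$.

Second, for a $k$-tuple $G$ of affine maps, let $V(G)$ be the set of states from which there is a path that uses a map of $G$ at every step. Every invariant of a shield with pieces $G$ lies in $V(G)$. Conversely, if $s_0\in V(G)$, choosing at each state of $V(G)$ a map that stays in $V(G)$ gives a shield with invariant $V(G)$.

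By König's lemma, $s\notin V(G)$ exactly when, for some $t$, all $k^t$ sequences of maps produce a state outside $Z$ within $t$ steps. Let $\Gamma_k$ be the box of $k$-tuples with coefficients in $[-k,k]$. It follows that
$$\{(G,s):G\in\Gamma_k,\ s\in V(G)\}\tag{3}$$
is bounded and effectively closed, uniformly in $k$ and the environment. After repeating pieces if necessary, every shield has its pieces in some $\Gamma_k$.

### Proof of Theorem 1

**Only if.** The set $C$ is a projection of a rational slice of $V$, so it is convex and effectively closed. A decision is certifiable exactly when, for some $k$ and $G\in\Gamma_k$, the set $V(G)$ contains both $s_0$ and a successor of $s_0$ with that decision. For each $k$, these decisions form an effectively closed set by (3), uniformly in $k$.

**If.** It is semidecidable whether a rational affine inequality holds strictly on $C$. Enumerate all such inequalities, and let the $H_n$ be their non-strict versions. Since $C$ is compact and convex, separation gives $[0,1]^d\cap\bigcap_nH_n=C$.

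Write $S=\bigcup_jS_j$ with the $S_j$ increasing and uniformly effectively closed. Let $U_j$ be the complement of $S_j$, given as a list of open boxes. We use an effective variant of Whitney's decomposition [7].

For a closed dyadic cube $Q\subseteq[0,1]^d$ of side $2^{-l}$, let $Q^+$ be the concentric open cube with three times the side. Call $Q$ *$j$-good* if $Q^+$ lies in one of the first $l$ boxes of $U_j$. Call it *$j$-selected* if it is $j$-good and its parent is not. The cube with $l=0$ is never good. Selection is decidable, and for $x\in[0,1]^d$ it has three properties:

1. If $x\notin U_j$, no $j$-selected $Q$ has $x\in Q^+$.
2. If $x\in U_j$, some $j$-selected cube contains $x$. Indeed, all sufficiently small cubes containing $x$ are good, and we may take a largest good one.
3. If $x\in U_j$, only finitely many $j$-selected $Q$ have $x\in Q^+$. Indeed, every sufficiently small $Q$ with $x\in Q^+$ has a good parent.

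Take $m=2d$, and assign one round to each pair $(j,Q)$. The round is trivial unless $Q$ is $j$-selected. In that case, let its functions be half the signed distances to the $2d$ facet hyperplanes of $Q^+$, positive inside, and let its threshold be $2^{-l-1}$. Such a round is active exactly on $Q^+$, and it is deep on $Q$.

If $x\in S$, then $x$ lies in finitely many $U_j$. By properties 1 and 3, finitely many rounds are active at $x$, so $x$ is certifiable by Lemma 2(b). If $x\in C\setminus S$, property 2 gives infinitely many deep rounds, so $x$ is not certifiable by Lemma 2(c). By Lemma 2(a) the safe decisions are exactly $C$, and an unsafe decision is never certifiable. ∎

### Proof of Theorem 2

**If.** By the limit lemma [18], there is a computable integer-valued $F'(j,s)\ge0$ that is eventually constant in $s$, with limit at least $F(j)$. So $\bar F(j)=\max_sF'(j,s)$ is finite and at least $F(j)$.

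Take $d=m=1$ and $H_n=\mathbb R$. Let $\delta_j$ be the power of two in $[2/j,4/j)$. Assign one round to each triple $(j,i,s)$ with $j,i\ge1$. The round is trivial unless $s$ is the least stage with $3F'(j,s)\ge i$. In that case it has
$$\ell(x)=\frac{x-1+\delta_j}4,\qquad\eta=\frac1{4j}.$$
For each $j$ there are exactly $3\bar F(j)$ nontrivial rounds.

All decisions in $[0,1]$ are safe, so $J^*=0$. At $x<1$, only rounds with $j<4/(1-x)$ can be active, and finitely many of these are nontrivial. Lemma 2(b) gives a rational shield of cost $1-x$ for every rational $x\in[0,1)$. Hence $K(1/j)<\infty$.

Now suppose $J(h)\le1/j$, where the shield of $h$ has $k$ pieces. Then $h$ makes some decision $x\ge1-1/j$, which its shield certifies. All $3\bar F(j)$ nontrivial rounds for $j$ are deep at $x$. Lemma 2(c) gives $3\bar F(j)\le3k$, so $K(1/j)\ge F(j)$.

**Only if.** For rational $\rho$, the paths from $s_0$ of cost at most $\rho$ form an effectively closed subset of a product of cubes. A halting oracle decides whether this set is empty. It can therefore compute a rational $\rho_j\in[J^*+1/(2j),\,J^*+1/j]$.

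By (3), the oracle also decides, for each $k$, whether there exist $G\in\Gamma_k$ and a path from $s_0$ that stays in $V(G)$ and costs at most $\rho_j$. Since $K(1/(2j))<\infty$, the answer is yes for some $k$. Let $k_j$ be the least such $k$, and let $G$ be a witness.

The set $V(G)$ is compact, and each of its states has a successor in it. The discounted problem restricted to $V(G)$ thus has an optimal stationary policy $f$ [6]. Combining $f$ with a shield whose invariant is $V(G)$ gives a neurosymbolic policy of cost at most $\rho_j$. Hence $F(j)\le K(1/j)\le k_j$, and $k_j$ is computable with the oracle. ∎

### Proof of Corollary 1

Let $F$ be the busy beaver function. It is computable with a halting oracle, and it eventually exceeds every computable function [16]. Take the environment of Theorem 2, where $\inf_gJ(g)=J^*=0$.

Suppose the claimed inequality fails for infinitely many $T$. For each such $T$, some $h_t$ with $t\le T$ has cost at most $r(T)$. For large $T$, put $j=\lfloor1/r(T)\rfloor\ge1$, and let $T_j$ be the first index with $r(T_j)\le1/(j+1)$. Then $T<T_j$, and
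$$F(j)\le K(1/j)\le\max_{t\le T_j}B(t).$$
This holds for infinitely many $j$. The right side is a computable function of $j$, which is a contradiction. ∎

### Proof of Theorem 3

Let $W\subseteq\{1,2,\dots\}$ be computably enumerable and undecidable, and put $\omega=1-\sum_{i\in W}4^{-i}$. This number is not computable, since its approximations would decide $W$. Define $\omega_n$ in the same way from the first $n$ enumerated elements of $W$. Then the $\omega_n$ are computable rationals decreasing to $\omega$.

Use $d=m=1$, trivial rounds, and $H_n=\{x:x\le\omega_n\}$. Let $g_x$ be the default policy from the proof of Lemma 2. The safe decisions are $[0,\omega]$ and no override is needed, which proves (a). The policy $g_{\omega_t}$ passes rounds $1,\dots,t$, which proves (c).

For (b), let $\mathcal E$ be the event that all $x_t$ lie in $[0,\omega]$ and $\sup_tx_t=\omega$. Suppose $\Pr(\mathcal E)>0$. By the Lebesgue density theorem, there is a finite prefix $\mathbf w$ of coin flips with $\Pr(\mathcal E\mid\mathbf w)>1/2$.

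For rational $\rho$, let $\mathcal A_\rho$ be the event that some printed approximation proves $x_t>\rho$ for some $t$. If $\rho<\omega$, then $\mathcal E\subseteq\mathcal A_\rho$. If $\rho\ge\omega$, the two events are disjoint. Therefore
$$\rho<\omega\iff\Pr(\mathcal A_\rho\mid\mathbf w)>1/2.$$
The event $\mathcal A_\rho$ is a computably enumerable union of cylinders, so the right side is semidecidable. We can thus approach $\omega$ computably from below as well as from above. This makes $\omega$ computable, which is a contradiction. ∎

### Proof of Corollary 2

A safe policy exists exactly when $s_0\in V$, which is a $\Pi^0_1$ condition. A shield exists exactly when $\{G\in\Gamma_k:s_0\in V(G)\}$ is nonempty for some $k$, which is a $\Sigma^0_2$ condition by (3).

The environment is computable from its schedule. For $\Pi^0_1$-hardness, use trivial rounds. Let $H_n$ be empty if a given machine halts within $n$ steps, and let $H_n=\mathbb R$ otherwise. By Lemma 2(a), a safe policy exists exactly when the machine never halts.

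For $\Sigma^0_2$-hardness, let $H_n=\mathbb R$ and $\eta_n=1$. Let $\ell_n\equiv1$ if a new element enters a given computably enumerable set at stage $n$, and let $\ell_n\equiv0$ otherwise. By Lemma 2, a safe policy always exists, and a shield exists exactly when the set is finite. Finiteness is $\Sigma^0_2$-complete [19]. ∎

### Proof of Proposition 1

Note that $\delta\le1$. Choose a rational $L\ge1$ such that changing every action by at most $\theta$ in $\ell_\infty$ changes the discounted cost by at most $L\theta$. Put $\theta=\varepsilon/(3L)$.

Mix an optimal path, with weight $1-\theta$, and the given path, with weight $\theta$. By convexity, every state after $s_0$ has distance at least $\theta\delta$ from the complement of $Z$. Round each action to the grid $\theta\delta\,\mathbb Z^N$. Each state moves by at most $\theta\delta/2$, so the result is still a path. Its actions differ from the optimal ones by at most $3\theta$, so its cost is at most $J^*+\varepsilon$.

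Grid actions reach only $O((\theta\delta)^{-2N})$ states in $Z$. Delete those with no infinite safe continuation, and solve the remaining finite discounted problem exactly. Its optimal stationary policy costs at most $J^*+\varepsilon$. That policy is a shield with one constant piece per remaining state, and these states form its invariant. ∎
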